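# Determining the number of components below the phase transition: limits of detection from rooted trees

Claude

*Autonomous unpublished manuscript*

**Keywords:** Pseudorank estimation; Limit of detection; Linear mixture model; Rooted trees; Cumulant expansion

## Abstract

The number of components in a linear mixture is usually inferred from sample eigenvalues, and components weaker than $\sigma^2\sqrt{p/n}$ are regarded as undetectable. We determine the limit of detection when all of the data may be used. We assume white Gaussian noise, $p/n\to c\in(0,\infty)$, and a fixed number of components whose standardized scores have an arbitrary fixed sub-Gaussian law, not necessarily centered. Suppose that the weak components have strengths in fixed ratios, and that any others lie strictly above the phase transition. Then the limit of detection is of exact order $\sigma^2n^{-1/(4d-2)}$, where the *depth* $d$ is computed from moments indexed by rooted trees. A limit of constant order occurs only when $d=\infty$. If all $K$ components are weak, then $d=K$ for Gaussian scores with non-zero means and distinct strengths, whereas $d$ is of order $\log K$ for generic laws. The limit is attained by an algorithm that needs no knowledge of $\sigma$ and controls overestimation at finite sample sizes. The matching lower bound applies to all tests.

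## 1. Introduction

By Beer's law, the spectrum of a chemical mixture is a sum of pure spectra weighted by concentrations. Similar linear models describe antenna arrays and asset returns. A basic task in each case is to decide, from $n$ noisy samples of $p$ variables, how many components are present. The difficulty lies in the minor components.

Kritchman and Nadler [10] estimate this number by comparing sample eigenvalues with Tracy–Widom thresholds. Their method finds every component above the phase transition $\lambda_{\rm crit}=\sigma^2\sqrt{p/n}$ [1,2]. The number of such components is called the effective number of signals [10,14]. For centered Gaussian factors and isotropic response vectors, no test detects weaker components consistently [15]. See [19] for other centered priors.

Concentrations, however, are positive and often dependent, and the model of [10] allows them any distribution. In this paper we ask how weak a component of that model can be and still be counted, with no prior knowledge of its spectrum.

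It is known that means and dependence can help. A prior with non-zero mean removes the undetectable phase in Bayesian low-rank estimation [11], and giving extra weight to the sample mean reveals some weak factors [12]. Correlated latent variables accelerate learning [3]. Closest to our work, Conde Mendes et al. [5] study two uncorrelated but dependent factors of fixed strength. Using the replica method, message passing and gradient flow, they find that a visible factor exposes a hidden one when some power of the first is correlated with the second. To our knowledge, no earlier work determines the vanishing strength at which several components can be counted.

We show that this strength is governed by a matrix built from moments indexed by rooted trees. For polynomially weak components, its eigenvalues give a necessary and sufficient condition for detection. For components on a common scale, the only possible limits of detection are $\sigma^2$ times

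$$n^{-1/2},\quad n^{-1/6},\quad n^{-1/10},\quad n^{-1/14},\ \ldots,\quad\text{or a constant.}$$

Several ingredients have precedents. Our tree vectors are analogues of Butcher's elementary differentials [4]. Montanari and Wein [13] showed that trees dominate constant-degree estimators, and Kong and Valiant [9] estimate the quantities that correspond to paths. Cumulants were used to bound low-degree polynomials in [21] and, for counting communities, in [20]. Here a finite cumulant expansion, in the style of [8], bounds arbitrary tests. The exponent $1/(4K-2)$ also arises by moment matching in finite mixtures [7,23]. Holding out both rows and columns follows [17].

Section 2 presents the algorithm and the main theorems. Section 3 evaluates the depth in examples, and Section 4 is a short discussion. Proofs appear in the appendices.

## 2. Problem formulation and main results

**Notation.** A prime denotes transposition, $\mathrm{sv}_j(A)$ is the $j$th largest singular value of $A$, and $P_{\mathcal B}$ is the orthogonal projection on a subspace $\mathcal B$. Constants $C$ do not depend on $n$.

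**Problem formulation.** The rows of the $n\times p$ data matrix $X$ are i.i.d. samples from a mixture of $K$ components. In the principal axes of its non-centered second moment matrix, the model is

$$x=\sum_{j=1}^K\sqrt{\lambda_j}\,z_jw_j+\sigma\xi,\qquad \mathbb E\,zz'=I_K. \tag{1}$$

Here $\lambda_1\ge\dots\ge\lambda_K>0$, the unknown matrix $W=(w_1,\dots,w_K)$ has orthonormal columns, and $\xi\sim\mathcal N(0,I_p)$ is independent of the scores $z$. We let $p/n\to c\in(0,\infty)$ with $K$ and $\sigma$ fixed. The $\lambda_j$ may depend on $n$.

We call the first $k\ge0$ components *major* and the other $r=K-k$ *minor*, and use two assumptions.

- **(A1)** The law of $z$ is fixed, and $\mathbb E\,e^{a|z|^2}<\infty$ for some $a>0$.
- **(A2)** $\liminf\lambda_k>\sigma^2\sqrt c\ge\limsup\lambda_{k+1}$.

Conditions on absent components are void. The major eigenvalues may diverge at any rates.

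We say that *$J$ components are detectable* along a sequence of models if there are (possibly randomized) tests with two properties. Their rejection probability tends to zero uniformly over all models (1) with fewer than $J$ components. Along the given sequence, it tends to one uniformly in $W$.

### 2.1. Sample eigenvalues and the phase transition

For centered Gaussian scores and fixed $\lambda_j$, the $j$th eigenvalue of $X'X/n$ converges to [2]

$$\begin{cases}(\lambda_j+\sigma^2)(1+c\sigma^2/\lambda_j),&\lambda_j>\sigma^2\sqrt c,\\ \sigma^2(1+\sqrt c)^2,&\lambda_j\le\sigma^2\sqrt c.\end{cases} \tag{2}$$

In [10], the restriction to eigenvalues is motivated by the absence of prior information on $W$. Isotropy of $W$, however, reduces the data only to the Gram matrix $XX'$. Unless the scores are centered Gaussian, the eigenvectors of this matrix may also carry information.

### 2.2. Tree vectors and depth

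Denote the major scores and the standardized minor signal by

$$u=(z_1,\dots,z_k)',\qquad s=\sigma^{-1}\big(\sqrt{\lambda_{k+1}}\,z_{k+1},\dots,\sqrt{\lambda_K}\,z_K\big)'.$$

A rooted tree with $|\tau|$ vertices is written $\tau=[\tau_1,\dots,\tau_q]$, where the $\tau_i$ are the subtrees at the children of the root. Attach an independent copy of $u$ to each vertex, and define recursively

$$F_\tau=\mathbb E\Big[\,s\prod_{i=1}^q\langle s,F_{\tau_i}\rangle\ \Big|\ u=u_{\rm root}\Big]\in\mathbb R^r. \tag{3}$$

The expectation is over $s$, with the $F_{\tau_i}$ held fixed. If $k=0$ there is no conditioning. In that case the first four vectors are

$$\mu=\mathbb Es,\qquad (\mathbb Ess')\mu,\qquad(\mathbb Ess')^2\mu,\qquad\mathbb E\,s\langle s,\mu\rangle^2 .$$

To motivate (3), note that projecting a new sample on the average of earlier ones gives a noisy reading of $\langle s,\mu\rangle$. Averaging new samples with products of such readings as weights then reveals further directions.

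Our central object is the matrix

$$G_L=\sum_{|\tau|\le L}\mathbb E\,F_\tau F_\tau',\qquad\text{with eigenvalues }\gamma_1\ge\dots\ge\gamma_r. \tag{4}$$

We set $\gamma_0=1$.

The minor components have a *common scale* $\lambda=\lambda(n)$ if $\lambda_{k+i}=\lambda\omega_i$ with fixed $\omega_i>0$. In this case let $F^\circ_\tau$ and $G^\circ_L$ be computed from $s^\circ=(\sqrt{\omega_i}\,z_{k+i})_{i\le r}$. Define

$$d_j=\min\{L:\ \operatorname{rank}G_L^\circ\ge j\}\in\{1,2,\dots,\infty\}. \tag{5}$$

We call $d=d_r$ the *depth* of the mixture.

### 2.3. Pseudorank estimation algorithm

The parameters are a level $\alpha$, a fraction $\eta\in(0,1)$, and positive integers $K_{\max},L,D$.

1. Multiply $X$ on the right by a uniformly random orthogonal matrix. Reserve the last $p_2=\lfloor\eta p\rfloor$ columns for testing and the other $p_1$ for training. Split the rows into blocks $0,\dots,L$, where blocks $1,\dots,L$ have $n_1=\lfloor\eta n/L\rfloor$ rows each. Let $X_t$ be the training part of block $t$.

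2. Let $\mathcal B_0$ be the span of the first $K_{\max}$ right singular vectors of $X_0$.

3. For $t=1,\dots,L$, project the rows of $X_t$ on $\mathcal B_{t-1}$. Let $\mathcal A_t\subset\mathbb R^{n_1}$ consist of the vectors of values, at these $n_1$ points, of all polynomials of degree at most $D$. Set $\mathcal B_t=\mathcal B_{t-1}+X_t'\mathcal A_t$.

4. Let the $m$ rows of $A$ be an orthonormal basis of $\mathcal A_L$. Let $Y$ be $A$ times the test part of block $L$. Output the largest $j\le m$ such that

$$\mathrm{sv}_j(Y)>\rho\ \mathrm{sv}_{m-j+1}(Y),\qquad \rho=\frac{\sqrt{p_2}+\sqrt m+\sqrt{2\log(2/\alpha)}}{\sqrt{p_2}-\sqrt m-\sqrt{2\log(2/\alpha)}}. \tag{6}$$

Denote the output by $\hat K$. We set $\hat K=0$ if no $j$ passes, if the denominator in (6) is not positive, or if the matrix is too small for these steps.

The rows of $Y$ are weighted averages of the measured spectra, with weights learned from other variables. Neither $\sigma$ nor the law of $z$ is an input.

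### 2.4. Consistency and the limit of detection

The first theorem describes what the algorithm finds.

**Theorem 1.**

*(a) For all $n,p,\sigma$ and every deterministic signal matrix of rank at most $K$ observed in white Gaussian noise, $\Pr\{\hat K>K\}\le\alpha$.*

*(b) Assume (A1) and (A2). Let $K_{\max}\ge K$, $(1-\eta)\liminf\lambda_k>\sigma^2\sqrt c$ and $D\ge D_0$, where $D_0$ depends only on $L$, $k$ and the law of $z$. If $0\le j\le r$ and $\sqrt n\,\gamma_j\to\infty$, then*

$$\Pr\{\hat K\ge k+j\}\to1 .$$

The second theorem shows that, for polynomially weak minor components, no method finds more, even if $\sigma$ is known.

**Theorem 2.** *Assume (A1), $\lambda_{k+1}\le\sigma^2n^{-\varepsilon}$ for some $\varepsilon>0$, and $L>2/\varepsilon$. For $1\le j\le r$, let $\Pi$ project on the first $j-1$ eigenvectors of $G_L$. Let $\mathbb P$ be the law of $X$ when $W$ is uniformly distributed. Let $\mathbb P^\circ$ be the same law with $s$ replaced by $\Pi s$, which is a model with $k+j-1$ components. Then*

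$$\|\mathbb P-\mathbb P^\circ\|_{\rm TV}\le C\sqrt n\,\gamma_j+o(1).$$

*If $\sqrt n\,\gamma_j$ is bounded, then $\mathbb P$ and $\mathbb P^\circ$ are mutually contiguous.*

Under the assumptions of both theorems, $k+j$ components are therefore detectable **if and only if** $\sqrt n\,\gamma_j\to\infty$. The minor eigenvalues may have different orders of magnitude here. When they share a scale, we obtain a classification without the restriction $\lambda_{k+1}\le\sigma^2n^{-\varepsilon}$.

**Theorem 3.** *Assume (A1), (A2) and a common scale $\lambda$. Let $1\le j\le r$.*

*(a) If $d_j<\infty$, then $k+j$ components are detectable if and only if*

$$\frac{\lambda}{\sigma^2}\,n^{1/(4d_j-2)}\to\infty .$$

*(b) If $d_j=\infty$, there is a constant $\lambda_0>0$ such that $k+j$ components are not detectable when $\lambda\le\lambda_0\sigma^2$.*

## 3. Examples

Let $N_t$ be the number of rooted trees with at most $t$ vertices. This sequence begins $1,2,4,8,17,37,85$ and grows exponentially [16]. Put $d^*(K)=\min\{t:N_t\ge K\}$.

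**Theorem 4.** *Assume (A1) and a common scale.*

*(a) For a single minor component, $d=1$ unless $\mathbb E[z_K\mid u]=0$ almost surely. In that case $d=\infty$.*

*(b) If the $\omega_i$ are distinct and all minor scores have non-zero means, then $d\le r$. Equality holds if $k=0$ and $z$ is Gaussian.*

*(c) If $k=0$, then $d\ge d^*(K)$. Equality holds whenever a certain polynomial in the moments of $s^\circ$, which is not identically zero, does not vanish.*

In (c) the moments may be taken in any orthonormal coordinates, since the depth is invariant under rotations. This is the sense in which we call a law generic.

### 3.1. A trace component

Take two species with independent concentrations $c_1,c_2$, uniform on $[0,1]$, and with principal scores $z_1\propto c_1$ and $z_2\propto c_2-\frac34c_1$. Let the first component be major. Then $\mathbb E[z_2\mid z_1]\propto\frac12-\frac34c_1$, so $d=1$.

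The limit of detection for the second component is thus of order $\sigma^2\sqrt p/n$. This is smaller than $\lambda_{\rm crit}$ by a factor $\sqrt n$. For one major and one minor component, the condition $d=1$ is the moment condition of [5].

### 3.2. Components of fixed strength

Let all $\lambda_j$ be fixed, as in the consistency analysis of [10]. Suppose that those not above the phase transition are distinct and have scores with non-zero means.

By Theorems 1 and 4(b), the algorithm with suitable fixed parameters returns exactly $K$ with probability at least $1-\alpha-o(1)$. This holds however small the eigenvalues are, even if the effective number of signals is zero.

### 3.3. Several weak components

**Table 1.** Order of the limit of detection $\lambda/\sigma^2$ for all $K$ components when $k=0$.

| $K$ | Generic law | Gaussian, as in Theorem 4(b) | Centered law |
|---|---|---|---|
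| 1 | $n^{-1/2}$ | $n^{-1/2}$ | 1 |
| 2 | $n^{-1/6}$ | $n^{-1/6}$ | 1 |
| 3 | $n^{-1/10}$ | $n^{-1/10}$ | 1 |
| 4 | $n^{-1/10}$ | $n^{-1/14}$ | 1 |
| 8 | $n^{-1/14}$ | $n^{-1/30}$ | 1 |
| 17 | $n^{-1/18}$ | $n^{-1/66}$ | 1 |

## 4. Summary and discussion

For minor components on a common scale, a limit of detection of order $\lambda_{\rm crit}$ occurs only at infinite depth. At finite depth the limit is smaller by a power of $n$, and the power is determined by the law of the concentrations. The proof of Theorem 2 also exhibits a smaller model that fits the data: delete the directions in which $G_L$ is small.

We have determined orders of magnitude, but not the optimal error probability at the boundary or the critical constant at infinite depth. The algorithm was designed for analysis. Its dimension $m$ is bounded as $n\to\infty$ but grows rapidly with $L$ and $D$, and we report no simulations. Practical gains are most plausible at depths one and two. Heteroscedastic noise and growing $K$ are not treated.

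## Appendix A. Consistency of the algorithm

The algorithm is scale invariant, so we set $\sigma=1$. Lemmas 1–3 are under the assumptions of Theorem 1(b). Their random constructions hold with probability tending to one.

After step 1, $W$ is uniformly distributed. Its training rows form a matrix $V=(V_1,V_2)$, split into major and minor columns, with

$$V'V=\beta I+O_P(n^{-1/2}),\qquad\beta=p_1/p\to1-\eta .$$

A training row is $x=V_1\Lambda^{1/2}u+V_2s+\xi$, where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. Within a block, $U,S,Z$ denote the matrices with rows $u_\nu',s_\nu',\xi_\nu'$. Recall that $\mathbb E\,us'=0$.

**Lemma 1.** *There is a $p_1\times k$ matrix $B$, with columns in $\mathcal B_0$, such that $\|B\|=O_P(1)$, $V_1'B=I_k$ and $V_2'B=O_P(n^{-1/2})$.*

**Proof.** Assume $k\ge1$, and let block $0$ have $n_0$ rows, so that $p_1/n_0\to c$. Gram–Schmidt gives $V=\tilde VT$, with $T=\sqrt\beta I+O_P(n^{-1/2})$ upper triangular. In an orthonormal basis extending $\tilde V$, we have $X_0=(X^{(1)},X^{(2)},N)$, where

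$$X^{(1)}=UM+ST_{12}'+Z^{(1)},\qquad X^{(2)}=ST_{22}'+Z^{(2)},\qquad M=\Lambda^{1/2}T_{11}',$$

and $N$ is independent pure noise. Note that $\|ST_{12}'\|=O_P(1)$. Uniformly in $h\in\mathbb R^k$,

$$|X^{(1)}h|^2=n_0(|Mh|^2+|h|^2)(1+o_P(1)),\qquad |X^{(2)\prime}X^{(1)}h|=O_P(\sqrt n)\,(|Mh|+|h|). \tag{A.1}$$

Thus the eigenvalues of $X^{(1)\prime}X^{(1)}/n_0$ exceed $1+\sqrt c$ by a fixed amount. Since $\eta>0$, those of $X^{(2)\prime}X^{(2)}/n_0$ are below $1+\sqrt c$ by a fixed amount.

By rotation invariance of $N$, the law of the singular values of $(X^{(i)},N)$ depends only on the singular values of $X^{(i)}$, and is increasing in them. We may therefore compare with Gaussian columns and apply (2). With $e=(1+\sqrt c)^2$ and some fixed $\kappa>0$, this gives

$$\mathrm{sv}_k(X^{(1)},N)^2\ge n_0(e+\kappa),\qquad \mathrm{sv}_{k+1}(X_0)^2\le\|(X^{(2)},N)\|^2\le n_0(e+o_P(1)). \tag{A.2}$$

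Let $\mathcal L,\mathcal R$ be the leading $k$-dimensional left and right singular spaces of $\tilde X=(X^{(1)},0,N)$. We claim that $\|P_{\mathcal L}X^{(2)}\|=O_P(1)$.

By (A.1), the projection of $X^{(2)}$ on the column space of $X^{(1)}$ is $O_P(1)$. Given $X^{(1)}$ and $X^{(2)}$, the law of $\mathcal L$ is invariant under rotations fixing that column space pointwise. Hence $\mathbb E|P_{\mathcal L}y|^2\le k|y|^2/(n_0-k)$ for every $y$ orthogonal to it. Since $\|X^{(2)}\|=O_P(\sqrt n)$, the claim follows.

The matrix $(X^{(1)},(I-P_{\mathcal L})X^{(2)},N)$ is therefore within $O_P(1)$ of $X_0$. It has $\mathcal L,\mathcal R$ as a pair of singular spaces, and by (A.2) they are its leading ones. Wedin's theorem [22] bounds the change of a singular space by a constant times the perturbation divided by the gap. So the leading $k$-dimensional right singular space of $X_0$ is within $O_P(n^{-1/2})$ of $\mathcal R$.

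A unit vector in $\mathcal R$ has the form $b=(b_1,0,b_3)$. Let $H=\tilde X'\tilde X/n_0$ and $f(x)=x/(1+x)$. The seminorm $|y|_f=(y'f(H)y)^{1/2}$ is at most $|y|$. By (A.2), $|b|_f^2\ge f(e+\kappa)$. By Jensen's inequality, $|(0,0,b_3)|_f^2\le f(e+o_P(1))$. The triangle inequality shows that $|b_1|$ is bounded below.

On the leading right singular space of $X_0$, the map $b\mapsto b_1$ thus has a bounded inverse, and the middle coordinates satisfy $|b_2|=O_P(n^{-1/2})|b|$. Since $V_1'b=T_{11}'b_1$ and $V_2'b=T_{12}'b_1+T_{22}'b_2$, the lemma follows. □

A *weighting* $g$ of a tree assigns a monomial $g_v(u)$ to each vertex $v$. Define the deterministic, bounded vectors

$$F_{\tau,g}=\mathbb E\Big[F_\tau\prod_vg_v(u_v)\Big]=\mathbb E\Big[s\,g_{\rm root}(u)\prod_i\langle s,F_{\tau_i,g}\rangle\Big]. \tag{A.3}$$

**Lemma 2.** *There is an integer $D_1$, depending only on $L$, $k$ and the law of $z$, such that $G_L\preceq C\sum F_{\tau,g}F_{\tau,g}'$. The sum is over $|\tau|\le L$ and weightings by monomials of degree at most $D_1$.*

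**Proof.** Let $\mathcal H$ be the finite-dimensional span of the conditional moments, given $u$, of $(z_{k+1},\dots,z_K)$ up to order $L$. Polynomials are dense in $L^2$ of any law with an exponential moment. Hence, for some $D_1$, the map $h\mapsto(\mathbb E\,hg)_{\deg g\le D_1}$ is injective on $\mathcal H$.

Its tensor powers are injective, hence bounded below, on the spaces $\mathcal H^{\otimes|\tau|}$. These spaces do not depend on $n$, and they contain $\langle y,F_\tau\rangle$ for every $y\in\mathbb R^r$. □

We take $D_0=D_1+L+1$ and use only these weightings in the rest of this appendix.

**Lemma 3.** *For $|\tau|\le t\le L$ and each weighting $g$, there are $a\in\mathcal A_t$ and $b\in\mathcal B_t$ such that, with $U,S$ taken from block $t$,*

$$|a|=O_P(\sqrt n),\qquad U'a=0,\qquad S'a/n_1=F_{\tau,g}+O_P(n^{-1/2}),$$

$$|b|=O_P(1),\qquad V_1'b=0,\qquad V_2'b=F_{\tau,g}+O_P(n^{-1/2}).$$

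*Both vectors depend only on $V$ and on the scores and training noise in blocks $0,\dots,t$.*

**Proof.** We use induction on $t$, and condition on $V$ and the earlier blocks. Let $b_1,\dots,b_q\in\mathcal B_{t-1}$ correspond to the subtrees $\tau_1,\dots,\tau_q$. For a row $x$ of $X_t$, put

$$\hat u=\Lambda^{-1/2}B'x,\qquad y=(\hat u,b_1'x,\dots,b_q'x).$$

Then $y=y_0+\zeta$, where $\zeta$ is centered Gaussian, independent of $z$, with covariance $O_P(1)$, and

$$y_0=\big(u,\langle s,F_{\tau_1,g}\rangle,\dots,\langle s,F_{\tau_q,g}\rangle\big)+O_P(n^{-1/2})\,s .$$

Let $\psi(\hat u,y_1,\dots,y_q)=g_{\rm root}(\hat u)\,y_1\cdots y_q$. Define $\tilde\psi(y)=\mathbb E\,\psi(y+\mathrm i\tilde\zeta)$, where $\tilde\zeta$ is an independent copy of $\zeta$. This is a real polynomial of degree at most $D$, with $O_P(1)$ coefficients, and $\mathbb E[\tilde\psi(y)\mid z]=\psi(y_0)$.

Its vector of values $a^0$ lies in $\mathcal A_t$. By (A.3) and Chebyshev's inequality,

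$$|a^0|=O_P(\sqrt n),\qquad U'a^0/n_1=O_P(1),\qquad S'a^0/n_1=F_{\tau,g}+O_P(n^{-1/2}).$$

The matrix $\hat U$ with rows $\hat u_\nu'$ also has its columns in $\mathcal A_t$, and

$$\|\hat U\|=O_P(\sqrt n),\qquad U'\hat U/n_1=I+O_P(n^{-1/2}),\qquad S'\hat U/n_1=O_P(n^{-1/2}). \tag{A.4}$$

Hence $a=a^0-\hat U(U'\hat U)^{-1}U'a^0$ has the required properties.

Write $P=P_{\mathcal B_{t-1}}$. Since $X_t'a=V_2S'a+Z'a$, the space $\mathcal B_t$ contains

$$b^0=\beta^{-1}\big(V_2S'a/n_1+h\big),\qquad h=(I-P)Z'a/n_1 .$$

The vector $a$ depends on $Z$ only through $ZP$. So $h$ is conditionally centered Gaussian with covariance $|a|^2n_1^{-2}(I-P)$. This gives $|h|=O_P(1)$ and $V'h=O_P(n^{-1/2})$.

Therefore $V_1'b^0=O_P(n^{-1/2})$ and $V_2'b^0=F_{\tau,g}+O_P(n^{-1/2})$. We take $b=b^0-BV_1'b^0$. □

**Proof of Theorem 1.** (a) Condition on the signal, the rotation and the training columns. Then $Y=M+N$, where $M$ is fixed with rank at most $K$, and $N$ is an $m\times p_2$ standard Gaussian matrix.

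For $j>K$, Weyl's inequalities give $\mathrm{sv}_j(Y)\le\mathrm{sv}_1(N)$ and $\mathrm{sv}_{m-j+1}(Y)\ge\mathrm{sv}_m(N)$. By [6, Theorem II.13], all singular values of $N$ are within $\sqrt m+x$ of $\sqrt{p_2}$, with probability at least $1-2e^{-x^2/2}$. On this event, with $x=\sqrt{2\log(2/\alpha)}$, no $j>K$ satisfies (6).

(b) Put $J=k+j$. Form a matrix $E$ from the columns of $\hat U$ and all the vectors $a$ of Lemma 3, for $t=L$. Let $\mathbf F$ have the corresponding columns $F_{\tau,g}$. Then $\|E\|=O_P(\sqrt n)$ and

$$\frac1{n_1}E'(U,S)=\begin{pmatrix}I_k&0\\0&\mathbf F'\end{pmatrix}+O_P(n^{-1/2}).$$

Since $E'=E'A'A$ and $\gamma_j$ is bounded, Lemma 2 gives

$$\mathrm{sv}_J\big(A(U,S)\big)\ge\frac{n_1}{\|E\|}\Big(C^{-1}\sqrt{\gamma_j}-O_P(n^{-1/2})\Big).$$

The eigenvalues of $\Lambda$ are bounded below, and the Gram matrix of the test rows of $W$ tends to $\eta I$. Hence $\mathrm{sv}_J(M)^2/\sqrt n\to\infty$ in probability.

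Let $\mathcal L,\mathcal R$ be leading $J$-dimensional singular spaces of $M$. Uniformly over unit vectors $a\in\mathcal L$,

$$|a'Y|^2=|a'YP_{\mathcal R}|^2+|a'N(I-P_{\mathcal R})|^2\ge\big(\mathrm{sv}_J(M)-O_P(1)\big)^2+p_2-O_P(\sqrt n).$$

Thus $(\mathrm{sv}_J(Y)^2-p_2)/\sqrt n\to\infty$ in probability.

The dimension $m$ is bounded. The projected samples have a density on $\mathcal B_{L-1}$, whose dimension is at least $K$, and $D\ge2$. So $m>2K$ almost surely for large $n$. By Weyl's inequality,

$$\rho^2\,\mathrm{sv}_{m-J+1}(Y)^2\le\rho^2\,\mathrm{sv}_1(N)^2=p_2+O_P(\sqrt n).$$

Hence $J$ satisfies (6) with probability tending to one. □

## Appendix B. The lower bound

We prove Theorem 2 with $\sigma=1$, and write $\Pi^\perp=I-\Pi$.

### B.1. Three reductions

First, reveal $u_1,\dots,u_n$ and $w_1,\dots,w_k$, which can only help a test. The coordinates along $w_1,\dots,w_k$ then carry no further information. The remaining data are $SQ'+Z$ or $S\Pi Q'+Z$, where $Q$ is a uniform orthonormal $r$-frame and the rows $s_\nu$ are conditionally independent. We rename $p-k$ as $p$.

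Second, replace $Q$ by a $p\times r$ matrix $V$ with independent $\mathcal N(0,1/p)$ entries. We can couple them by $V=Q(V'V)^{1/2}$. Two Gaussian laws with identity covariance are at total variation distance at most half the distance between their means. The cost is therefore at most

$$\mathbb E\,\|S\|_F\,\|(V'V)^{1/2}-I\|=O(\lambda_{k+1}^{1/2})=o(1).$$

Third, replace $s$ by $s\,1\{|s|\le\delta\}$, where $\delta=n^{-\varepsilon/4}$. By (A1), the probability that any sample changes is smaller than every power of $n^{-1}$. So is the change in $L^2$ of each conditional moment, and hence of each $F_\tau$. We keep the same $\Pi$. For the truncated variables,

$$\mathbb E|\Pi^\perp F_\tau|^2\le2r\gamma_j+o(n^{-1})\quad(|\tau|\le L),\qquad\text{and}\qquad n\delta^{2L}\to0. \tag{B.1}$$

Now condition on $u_1,\dots,u_n$, and fix a test $f:\mathbb R^{n\times p}\to[0,1]$. We interpolate between the two models by

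$$\Theta=\Pi+\theta\Pi^\perp,\qquad X_\theta=S\Theta^{1/2}V'+Z,\qquad\pi(\theta)=\mathbb Ef(X_\theta),\qquad0\le\theta\le1.$$

### B.2. Expansion over trees

The function $\varphi(M)=\mathbb Ef(M+Z)$ has bounded derivatives of every order. For such a function $\psi$, let $[\psi]=\mathbb E_V\,\psi(S\Theta^{1/2}V')$. Put $\Delta_{\nu\mu}=p^{-1}\sum_i\partial_{\nu i}\partial_{\mu i}$. Gaussian integration by parts in $V$ gives, for $\theta>0$,

$$\partial_\theta[\psi]=\tfrac12\sum_{\nu,\mu}\langle s_\nu,\Pi^\perp s_\mu\rangle[\Delta_{\nu\mu}\psi],\qquad\nabla_{s_\nu}[\psi]=\sum_\mu\Theta s_\mu\,[\Delta_{\nu\mu}\psi]. \tag{B.2}$$

Let $\Gamma$ be a connected multigraph with $h\ge1$ edges, loops allowed. For a labeling $\ell$ of its vertices by sample indices, let $\Delta_{\Gamma,\ell}$ be the product of $\Delta_{\ell(a)\ell(b)}$ over the edges $ab$. For any coefficients $c_\ell$, integration by parts in $Z$ gives

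$$\sum_\ell c_\ell\,\Delta_{\Gamma,\ell}\varphi(M)=\mathbb E\big[f(M+Z)H_{\Gamma,c}\big],\qquad H_{\Gamma,c}=p^{-h}\sum_\ell c_\ell\sum_{(i_{ab})}:\!\prod_{ab}Z_{\ell(a)i_{ab}}Z_{\ell(b)i_{ab}}\!:\,. \tag{B.3}$$

The colons denote the Wick (Hermite) product. The Wiener chaos isometry yields

$$\mathbb EH_{\Gamma,c}^2\le(2h)!\,p^{-h}\sum_\ell c_\ell^2. \tag{B.4}$$

In particular, suppose that $|c_\ell|\le C\delta^{2h}$ and that $v$ labels are summed over. Then, for every $M$,

$$\Big|\sum_\ell c_\ell\,\Delta_{\Gamma,\ell}\varphi(M)\Big|\le C\delta^{2h}n^{(v-h)/2}. \tag{B.5}$$

A connected multigraph that is not a tree has $v\le h$, so it contributes only $O(\delta^2)$.

Let $\kappa_q^\nu$ be the $q$th cumulant tensor of $s_\nu$ given $u_\nu$. Its norm is $O(\delta^q)$. For a labeled rooted tree, define

$$C_\tau=\kappa_{q+1}^{\ell(\rm root)}[\,\cdot\,,\Theta C_{\tau_1},\dots,\Theta C_{\tau_q}]\in\mathbb R^r .$$

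A tree $T$ with a marked edge splits at that edge into two rooted trees $\tau,\tilde\tau$. For injective $\ell$, put

$$c_{T,\ell}=\langle\Pi^\perp C_\tau,\Pi^\perp C_{\tilde\tau}\rangle ,$$

and put $c_{T,\ell}=0$ otherwise.

**Lemma 4.** *Uniformly in $\theta\in(0,1]$, in $f$ and in $u_1,\dots,u_n$,*

$$\frac{d\pi}{d\theta}=\mathbb E[f(X_\theta)H_\theta]+o(1).$$

*Here $H_\theta$ is a linear combination of the $H_{T,c_T}$ over marked trees with at most $L$ vertices, with coefficients depending only on $L$.*

**Proof.** If $|s|\le\delta$ and $g$ is smooth, then

$$\mathbb E[s\,g(s)]=\sum_{q<2L}\frac1{q!}\,\kappa_{q+1}[\,\cdot\,,\mathbb E\nabla^qg(s)]+O\Big(\delta^{2L+1}\sup_{|x|\le\delta}\|\nabla^{2L}g(x)\|\Big). \tag{B.6}$$

Indeed, the moment–cumulant relations make this exact for polynomials of degree below $2L$. The general case follows by subtracting the Taylor polynomial of $g$ at zero.

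Consider marked trees whose vertices are *open* or *closed*. An open vertex $a$ has degree one and carries the vector $s_{\ell(a)}$. A closed vertex $a$ of degree $q$ carries the tensor $\kappa_q^{\ell(a)}$. Contract these along the edges, using $\Pi^\perp$ on the marked edge and $\Theta$ on the others. For a tree with $h$ edges, this gives a scalar $c_\ell=O(\delta^{2h})$. Define

$$I(T)=\sum_{\ell\ \rm injective}\mathbb E\big\{c_\ell\,[\Delta_{T,\ell}\varphi]\big\}.$$

By (B.2), $d\pi/d\theta=\frac12I(T_0)+O(\delta^2)$, where $T_0$ is one edge with two open ends. The error is the loop term $\nu=\mu$.

If $T$ has at least $L$ edges, then $I(T)=O(\sqrt n\,\delta^{2L})=o(1)$ by (B.5). Otherwise, suppose that $T$ has an open vertex $a$. Fix its label $\nu$, sum over all other labels, and apply (B.6) coordinatewise in $s_\nu$. By injectivity, no other tensor in $c_\ell$ depends on $s_\nu$.

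By (B.2), each derivative does one of two things. It adds an edge from $\nu$ to a summed label $\mu$, with a factor $\Theta s_\mu$. Or it removes a factor $s_\nu$ created earlier by the choice $\mu=\nu$.

Sort the labels by their coincidences. Then $q$ derivatives produce boundedly many sums over connected multigraphs with $h+h_1$ edges, where $q/2\le h_1\le q$. Each has $2h_1-q$ new factors $s$. Together with the factor $O(\delta^{q+1})$ that replaces $s_\nu$, its coefficients are $O(\delta^{2(h+h_1)})$. There are three kinds of terms.

- *Remainders.* Here $q=2L$, so $h_1\ge L$. With $\nu$ fixed, at most $h+h_1$ labels are summed. By (B.5), the remainder is $O(\delta^{2L})$, at whatever point $|x|\le\delta$ it is evaluated. The sum over $\nu$ is $O(n\delta^{2L})=o(1)$.

- *Main terms with a coincidence of labels.* Their graphs are not trees. They are evaluated at the same matrix $S$ for every $\nu$, so (B.5) applies with $\nu$ summed as well. They contribute $O(\delta^2)$.

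- *Main terms with distinct labels.* These equal $I(T^{a,q})/q!$, where $T^{a,q}$ is obtained by closing $a$ and attaching $q$ open leaves to it.

Thus $I(T)=\sum_{q<2L}I(T^{a,q})/q!+o(1)$. Each step closes a vertex, and trees with more than $L$ vertices are discarded. After boundedly many steps, only fully closed trees remain. Their coefficients are the numbers $c_{T,\ell}$, which do not depend on $S$. Eq. (B.3) completes the proof. □

### B.3. Size of the coefficients

Let $h(T)$ be the number of edges of $T$. Summing over the trees of Lemma 4, define

$$R_n=\sum_Tn^{-h(T)}\sum_\ell\sup_\theta c_{T,\ell}^2 .$$

This is a function of $u_1,\dots,u_n$.

**Lemma 5.** $\mathbb ER_n\le Cn\gamma_j^2+o(1)$.

**Proof.** For a labeled rooted tree $\tau$, let $e_\tau=\sum_{\tau^*}|\Pi^\perp F_{\tau^*}|$. The sum is over all connected subgraphs $\tau^*$, each with its inherited labels and rooted at its vertex nearest the root of $\tau$. We claim that, uniformly in $\theta$,

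$$C_\tau=\sum_{\tau^*\ni\,\rm root}b_{\tau^*}F_{\tau^*}+O(e_\tau),\qquad|b_{\tau^*}|\le C. \tag{B.7}$$

Note that (B.7) implies $|\Pi^\perp C_\tau|\le Ce_\tau$.

For one vertex, $C_\tau=F_\tau$. Suppose that (B.7) holds for the subtrees $\tau_i$. Then the vectors

$$a_i=\Theta C_{\tau_i}=C_{\tau_i}-(1-\theta)\Pi^\perp C_{\tau_i}$$

have expansions of the same form. By the moment–cumulant formula, $\kappa_{q+1}[\,\cdot\,,a_1,\dots,a_q]$ is a combination, with bounded coefficients, of the vectors

$$\mathbb E\Big[s\prod_{i\in I}\langle s,a_i\rangle\ \Big|\ u=u_{\ell(\rm root)}\Big],\qquad I\subset\{1,\dots,q\}.$$

Substitute the expansions of the $a_i$. All vectors involved are bounded, so multilinearity and (3) give (B.7).

It follows that $\sup_\theta c_{T,\ell}^2\le Ce_\tau^2e_{\tilde\tau}^2$. The two factors involve disjoint samples and are independent. By (B.1), each has mean at most $C\gamma_j+o(n^{-1})$. There are at most $n^{h(T)+1}$ labelings, which proves the lemma. □

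**Lemma 6.** *Given $u_1,\dots,u_n$, we have $\mathbb EH_\theta=0$ and $\mathbb EH_\theta^2\le CR_n$. For $q\ge3$, the $q$th cumulant of $H_\theta$ is at most $C_q\delta^{2(q-2)}R_n$ in absolute value.*

**Proof.** The first two statements follow from (B.3) and (B.4).

For the third, subdivide each edge of $T$ by a vertex carrying its variable index. The $2h(T)$ factors $Z_{\nu i}$ become the edges of a tree.

By the diagram formula [18], the joint cumulant of $q$ Wick products is a sum over pairings of their factors. No pair lies within one product, and the pairs must connect all $q$ products. Each pair forces its two factors to have equal indices.

Such a pairing glues the subdivided trees $T_1,\dots,T_q$ into a connected multigraph with $h=\sum_th(T_t)$ edges. There are therefore at most $h+1$ free indices, and the normalizing factor is $p^{-h}$.

Use $\prod_t|c_{T_t,\ell_t}|\le\sum_t|c_{T_t,\ell_t}|^q$. An injective labeling $\ell_t$ fixes $h(T_t)+1$ free indices, so it has at most $Cn^{h-h(T_t)}$ extensions. The cumulant is thus bounded by

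$$C_q\sum_Tn^{-h(T)}\sum_\ell|c_{T,\ell}|^q .$$

Since $|c_{T,\ell}|\le C\delta^2$, the lemma follows. □

**Proof of Theorem 2.** By Lemmas 4 and 6, $|\pi(1)-\pi(0)|\le C\sqrt{R_n}+o(1)$ for every test. Averaging over the $u_\nu$ and applying Lemma 5 gives the total variation bound.

Now let $\sqrt n\,\gamma_j$ be bounded, so that $R_n$ is tight. Fix $R>0$ and an even integer $q$. On the event $R_n\le R$, Lemma 6 gives

$$\mathbb EH_\theta^q\le(q-1)!!\,(CR)^{q/2}+o(1).$$

By Lemma 4 and Hölder's inequality,

$$\Big|\frac{d\pi}{d\theta}\Big|\le C\sqrt{qR}\ \pi^{1-1/q}+o(1)\le\big(C\sqrt{qR}+1\big)(\pi+\epsilon_n)^{1-1/q},$$

where $\epsilon_n\to0$ is deterministic and $C$ does not depend on $q$. Integrating, we obtain for every sufficiently large fixed $q$

$$|\pi(1)^{1/q}-\pi(0)^{1/q}|\le\tfrac12+o(1).$$

Suppose that the unconditional rejection probability of a sequence of tests tends to zero under one of the models. Then the corresponding endpoint of $\pi$ tends to zero in probability. So the upper limit of the rejection probability under the other model is at most $2^{-q}+\limsup\Pr\{R_n>R\}$. Letting $q\to\infty$ and then $R\to\infty$ proves mutual contiguity. □

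## Appendix C. Analysis of the depth

**Proof of Theorem 3.** Set $\sigma=1$.

(a) The vector $F_\tau$ contains $2|\tau|-1$ factors $s$, so $F_\tau=\lambda^{|\tau|-1/2}F_\tau^\circ$. By (A2), $\lambda$ is bounded. For fixed $L\ge d_j$, with $G_0=0$, we therefore have

$$G_L\succeq C^{-1}\lambda^{2d_j-1}G^\circ_{d_j},\qquad G_L=G_{d_j-1}+O(\lambda^{2d_j-1}).$$

Since $\operatorname{rank}G_{d_j-1}<j\le\operatorname{rank}G_{d_j}^\circ$, the eigenvalue $\gamma_j$ is of exact order $\lambda^{2d_j-1}$.

If $\sqrt n\,\lambda^{2d_j-1}\to\infty$, Theorem 1 applies for every fixed $\alpha$. The random rotation makes the power independent of $W$. Letting $\alpha\to0$ slowly gives detectability.

Otherwise, $\sqrt n\,\lambda^{2d_j-1}$ is bounded along a subsequence. On it, Theorem 2 applies with any $\varepsilon<1/(4d_j-2)$, and contiguity excludes detectability.

(b) Let $\mathcal E$ be the union of the increasing ranges of the $G_L^\circ$. Its dimension is less than $j$. By density of polynomials, $\mathcal E$ is spanned by the vectors $F^\circ_{\tau,g}$, over all trees and weightings of all degrees. By (A.3) and multilinearity,

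$$\mathbb E\Big[s^\circ g(u)\prod_i\langle s^\circ,a_i\rangle\Big]\in\mathcal E$$

for every polynomial $g$ and all $a_i\in\mathcal E$. Hence $t=(I-P_{\mathcal E})s^\circ$ is orthogonal to every polynomial in $(u,P_{\mathcal E}s^\circ)$. Using density again,

$$\mathbb E[t\mid u,P_{\mathcal E}s^\circ]=0 .$$

Take $W$ uniform, and compare the model with the one in which $t$ is deleted. The latter has fewer than $k+j$ components. Reveal all $(u_\nu,P_{\mathcal E}s_\nu^\circ)$ and the corresponding directions in $\mathbb R^p$. It remains to test pure noise against rows $\sqrt\lambda\,Qt_\nu+\xi_\nu$, where $Q$ is a uniform frame in dimension $p_0\ge p-K$.

The second moment of the likelihood ratio, averaged over the revealed variables, equals

$$\mathbb E_O\Big(\mathbb E\,e^{\lambda\,t'O\tilde t}\Big)^n,\qquad O=Q'\tilde Q .$$

Here $\tilde Q$ is an independent copy of $Q$, and $\tilde t$ is a copy of $t$ that is conditionally independent given $(u,P_{\mathcal E}s^\circ)$.

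We have $\mathbb E\,t\tilde t'=0$ and $\|O\|\le1$, and $|t||\tilde t|$ has an exponential moment. For small $\lambda$, the inner expectation is therefore at most $\exp(C\lambda^2\|O\|_F^2)$.

The even moments of each entry of $O$ are at most those of $\mathcal N(0,1/p_0)$. By Hölder's inequality, the second moment is at most $(1-2Cr^2\lambda^2n/p_0)^{-1/2}$. This is bounded for $\lambda\le\lambda_0$, if $\lambda_0$ is small enough. Every sequence of tests with vanishing level then has vanishing average power. □

**Proof of Theorem 4.** (a) The one-vertex tree has $F^\circ=\sqrt{\omega_1}\,\mathbb E[z_K\mid u]$. If this is not almost surely zero, then $d=1$. Otherwise every tree vector vanishes, because every tree has a leaf.

(b) Let $\Omega=\operatorname{diag}(\omega_i)=\mathbb Es^\circ s^{\circ\prime}$ and $\mu=\mathbb Es^\circ$. For the path with $t$ vertices, rooted at an end, $\mathbb EF^\circ_\tau=\Omega^{t-1}\mu$. By the Vandermonde determinant, these vectors span $\mathbb R^r$ as $t$ runs from $1$ to $r$. So $d\le r$.

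If $k=0$ and $z$ is Gaussian, integration by parts shows that $\mathbb E[s^\circ\prod_i\langle s^\circ,a_i\rangle]$ lies in the span of $\mu$ and the $\Omega a_i$. By induction, the range of $G_t^\circ$ lies in the span of $\mu,\dots,\Omega^{t-1}\mu$. So $d\ge r$.

(c) For $k=0$ the tree vectors are deterministic. Hence $\operatorname{rank}G_t^\circ\le N_t$, which gives $d\ge d^*(K)$.

Enumerate the rooted trees as $\tau_1,\tau_2,\dots$ by size. Within each size, order them by the sum of the indices of the subtrees at the root, breaking ties arbitrarily. The determinant $\det(F^\circ_{\tau_1},\dots,F^\circ_{\tau_K})$ is a polynomial in the symmetric moment tensors $M_q=\mathbb E(s^\circ)^{\otimes q}$. If it is non-zero, then $d=d^*(K)$. It suffices to find symmetric tensors at which this polynomial does not vanish.

For each $i\le K$, write $\tau_i=[\tau_{j_1},\dots,\tau_{j_q}]$, so that all $j_a<i$. Set the entry of $M_{q+1}$ at $(i,j_1,\dots,j_q)$, and at its permutations, equal to one. Set all other entries to zero. We claim that

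$$F^\circ_{\tau_i}\in e_i+\operatorname{span}(e_1,\dots,e_{i-1}),$$

where $e_1,\dots,e_K$ is the standard basis.

By induction, coordinate $l\ge i$ of $F^\circ_{\tau_i}$ is a combination of entries $M_{q+1}(l,h_1,\dots,h_q)$ with $h_a\le j_a$. The entry with $h=j$ has coefficient one. Since $l$ is the largest index, such an entry is non-zero only if $\tau_l=[\tau_{h_1},\dots,\tau_{h_q}]$.

If $h\ne j$, this tree is no larger than $\tau_i$ and has a smaller index sum. It then precedes $\tau_i$, contradicting $l\ge i$. So only $h=j$ and $l=i$ contribute. This proves the claim, and the determinant equals one. □
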